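\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Exact pattern control via diffusion interaction in one dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the one-dimensional equation $m_t-(\mu m_x)_x=f(m)$, with $f\in C^1$ and $f(\pm1)=0$, under the constraint $|m|\le1$. The controls are the boundary values and a measurable diffusivity $\mu(x,t)$, which lies between positive constants that may depend on the target and on the time horizon. For balanced bistable $f$, Ruiz-Balet and Zuazua showed that steady-states can be reached approximately in large time. We prove that every steady-state other than $\pm1$ can be reached exactly, from every initial state, in every positive time.

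We also determine all the exactly reachable patterns on any compact subinterval of the open domain. Apart from the constants $\pm1$, they are the continuous piecewise monotone functions with values in $(-1,1)$ whose oscillations on adjacent intervals of equal length are comparable. On the closed domain this condition is still sufficient; the behaviour of reachable states at the two endpoints is not characterised.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem formulation and main results}
Which patterns can be produced in a reacting medium by acting on its boundary and on its diffusivity? We study this question for the system
\begin{equation}\label{eq}
\begin{cases}
m_t-(\mu(x,t)m_x)_x=f(m)& (x,t)\in(0,1)\times(0,T),\\
m(0,t)=a_-(t),\quad m(1,t)=a_+(t)& t\in(0,T),\\
m(x,0)=m_0(x)& x\in(0,1),
\end{cases}
\end{equation}
considered by Ruiz-Balet and Zuazua \cite{RZ}. The boundary controls and the state are constrained by $|a_\pm|\le1$ and $|m|\le1$. Throughout the paper
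\[
m_0\in L^\infty((0,1);[-1,1]),\qquad f\in C^1([-1,1]),\qquad f(-1)=f(1)=0,
\]
and $f$ is extended to a function in $C^1_c(\R)$. A \emph{diffusivity} is a measurable function with $\Lambda^{-1}\le\mu\le\Lambda$ for some $\Lambda\ge1$, which is not prescribed.

An \emph{admissible trajectory} is a function $m\in C([0,T];L^2(0,1))\cap L^2(0,T;H^1_{\rm loc}(0,1))$ with $|m|\le1$ that solves the first line of \eqref{eq} weakly for some diffusivity. We then say that $m(T)$ is \emph{reachable} from $m(0)$ in time $T$. Nothing is assumed at the boundary, so our necessary conditions hold however rough $a_\pm$ may be. The trajectories that we construct belong to $L^2(0,T;H^1(0,1))$. Each is therefore the unique energy solution of \eqref{eq}, with its traces as boundary controls.

Let $\mathcal S$ be the set of steady-states, that is, of functions $m\in H^1(0,1)$ with $|m|\le 1$ and $-(\mu m_x)_x=f(m)$ for some time-independent diffusivity. The control theorem of \cite[Theorem 4]{RZ} concerns bistable $f$ with $\int_{-1}^1f=0$. It states that any $m_0$ can be driven to within $\varepsilon$ in $L^2$ of any $m_1\in\mathcal S$ if $T\ge T_{\varepsilon,m_1}$. The minimal time and the case of other nonlinearities are listed there as open problems.

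Our results hold for every $m_0$, every $T>0$ and every $f$ as above.
\begin{enumerate}
\item Every target in $L^\infty((0,1);[-1,1])$ is approximately reachable (Theorem \ref{Tapprox}).
\item Every $m_1\in\mathcal S\setminus\{\pm1\}$ is exactly reachable. If $m_0\ne m_1$, the minimal time under the restriction $\mu\le M$ is of order $1/M$ as $M\to\infty$ (Theorem \ref{Tsteady}).
\item On each compact subinterval of $(0,1)$, the exactly reachable patterns with values in $(-1,1)$ are precisely the continuous piecewise monotone functions satisfying a doubling condition (Theorem \ref{Tmain}). This is the main result.
\end{enumerate}

\subsection{Earlier work}
For a fixed diffusivity, control between steady-states is usually obtained by following a path of equilibria slowly \cite{CT,PZ}. This is also the method of \cite{RZ}. With boundary controls alone, the constraints cause a positive waiting time \cite{LTZ} and can make equilibria unreachable \cite{PTZ}. Without constraints, L\"u and Wang \cite{LW} recently proved small-time global controllability to trajectories for the cubic heat equation. Multiplicative controls in the reaction term are studied in \cite{CFK}. Hrinca \cite{Hr} obtains exact controllability through the principal coefficient for a different model, with diffusion term $\Delta(\mu m)$, a control that may vanish, and targets lying below the initial state.

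For the boundary-controlled heat equation, the reachable states are described by holomorphic extension to a square \cite{DE,HO}. Theorem \ref{Tmain} identifies what replaces analyticity when the diffusivity is a control. Its closest antecedents concern monotone solutions of the linear equation, for which $w=m_x$ is a nonnegative solution of $w_t=(\mu w)_{xx}$. Such solutions have doubling properties \cite{Es}, and they can be singular measures at a fixed time \cite{FK}. Our construction of trajectories is a parabolic relative of the Beurling--Ahlfors extension \cite{BA}, adapted to turning points and to the reaction term.

For the necessary condition we must count turning points. Angenent's theory of zero sets \cite{An} requires regular coefficients, and the quasiconformal method of \cite{AE} requires time-independent ones, so we prove the facts that we need. The main tools are Sturm's principle \cite{Ma} and the determinants of Karlin and McGregor \cite{KM}. The latter are also used for control purposes in \cite{LW}.

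\subsection{Structure}
Section \ref{Core} states the results and explains the mechanisms behind them. Section \ref{Proofs} contains the proofs, and Section \ref{Open} lists some open questions.

\section{Core phenomena and main results}\label{Core}

We write $A\asymp B$ if $A=\varrho B$ almost everywhere, with $\varrho$ between two positive constants. In particular, $A$ and $B$ have the same sign.

\subsection{Freezing the state}
Suppose that $\mu$ is very large on $(0,\xi)$ and very small on $(\xi,1)$. The state then takes the left boundary value on the first interval and hardly moves on the second. By decreasing $\xi$ in steps, one can deposit any pattern before the reaction has had time to act.

\begin{theorem}[Approximate controllability]\label{Tapprox}
For all $m_0,m_1\in L^\infty((0,1);[-1,1])$ and all $T,\varepsilon>0$, there is an admissible trajectory with $m(0)=m_0$ and $\|m(T)-m_1\|_{L^2}\le\varepsilon$.
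\end{theorem}

\subsection{Steady-states and minimal time}
A function $m$ solves the equation for some diffusivity exactly when
\begin{equation}\label{flux}
m_t-f(m)=J_x\quad\text{for some flux } J\asymp m_x .
\end{equation}
We can thus design the trajectory first and then set $\mu=J/m_x$. The difficulty is that $J$ and $m_x$ must vanish together.

A Lipschitz function $m_1:[0,1]\to[-1,1]$ is called \emph{nondegenerate} if $m_1'\asymp P$ for some $P\in C^1([0,1])$ whose zeros, if any, are simple, and $|m_1|<1$ at these zeros.

\begin{prop}\label{Pnd}
Let $m_1$ be nondegenerate, or a constant in $(-1,1)$. There are $\Lambda,T_0>0$, depending only on $m_1$ and $f$, such that for $0<T\le T_0$ the state $m_1$ is reachable from every $m_0$ in time $T$ with $\Lambda^{-1}\le T\mu\le\Lambda$.
\end{prop}

Longer horizons are covered by first waiting with $\mu=1$ and $a_\pm=0$. Let $T_M(m_0,m_1)$ be the infimum of the times in which $m_1$ is reachable from $m_0$ with $\mu\le M$.

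\begin{theorem}[Exact controllability to steady-states]\label{Tsteady}
Every $m_1\in\mathcal S\setminus\{\pm1\}$ is reachable from every $m_0$ in every time $T>0$. If $m_0\neq m_1$, there are $c,C>0$ such that
\[
c/M\le T_M(m_0,m_1)\le C/M\qquad\text{for all large } M.
\]
Each of the constants $\pm1$ is reachable only from itself.
\end{theorem}

The theorem includes the nonconstant steady-states whose boundary values saturate the constraint.

\subsection{The reachable patterns}
For a compact interval $K$, let $\mathcal D(K)$ be the set of continuous functions $g:K\to\R$ with the following two properties:
\begin{itemize}
\item $K$ is a finite union of intervals on which $g$ is monotone;
\item there is $C$ such that, for any two adjacent intervals $I,I'\subset K$ of equal length,
\begin{equation}\label{dbl}
\osc_{I'}g\le C\osc_Ig .
\end{equation}
\end{itemize}
The constants belong to $\mathcal D(K)$. For piecewise monotone $g$, the oscillation on an interval is comparable to the variation. Hence \eqref{dbl} says that $|dg|$ is a doubling measure.

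\begin{theorem}[Exactly reachable patterns]\label{Tmain}
Let $T>0$ and $m_0\in L^\infty((0,1);[-1,1])$.
\begin{enumerate}
\item[(i)] Every $m_1\in\mathcal D([0,1])$ with $|m_1|<1$ on $[0,1]$ is reachable from $m_0$ in time $T$.
\item[(ii)] If $m_1$ is reachable from $m_0$ in time $T$, then $m_1\in\mathcal D(K)$ for every compact interval $K\subset(0,1)$. Moreover $|m_1|<1$ in $(0,1)$, unless $m_0\equiv m_1\equiv\pm1$.
\end{enumerate}
For every compact interval $K\subset(0,1)$, a function $g:K\to(-1,1)$ is the restriction of a state reachable from $m_0$ in time $T$ if and only if $g\in\mathcal D(K)$.
\end{theorem}

\begin{remark}
The criterion does not involve $f$, $T$ or $m_0$. In the following examples the targets map $[0,1]$ into $(-1,1)$.
\begin{enumerate}
\item Continuous piecewise affine targets with nonzero slopes are reachable.
\item A nonconstant target that is constant on some interval is not reachable.
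\item The target equal to $|x-\frac12|^{\alpha}$ for $x\le\frac12$ and to $|x-\frac12|^{\beta}$ for $x\ge\frac12$, with $\alpha,\beta>0$, is reachable if and only if $\alpha=\beta$.
\item Let $m_1\in C^\infty([0,1])$, and assume that $m_1'$ does not vanish to infinite order at $0$ or at $1$. Then $m_1$ is reachable if and only if $m_1'$ has no zero of infinite order. Indeed, in that case $m_1'\asymp P$ for a polynomial $P$, and $|P|\,dx$ is doubling. Conversely, \eqref{dbl} gives $\osc_Im_1\ge c|I|^\gamma$ for some $c,\gamma>0$.
\end{enumerate}
\end{remark}

To prove (i), we run time backwards and smooth the target at scale $\sqrt{T-t}$ while preserving \eqref{flux}. The result is a nondegenerate profile. To prove (ii), we show that a solution with few sign changes cannot become too small. If it did, a perturbation that preserves its initial signs would create more sign changes than Sturm's principle allows.

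\section{Proofs}\label{Proofs}

We use the standard theory of divergence-form parabolic equations with measurable coefficients: energy and Caccioppoli estimates, the maximum principle, local boundedness and H\"older estimates \cite{LSU}, Harnack's inequality \cite{Mo,Ar}, and the two-sided Gaussian bounds for the fundamental solution $\Gamma$ \cite{Ar}. Since $f(\pm1)=0$, solutions of \eqref{eq} with data in $[-1,1]$ satisfy $|m|\le1$.

\subsection{Proof of Theorem \ref{Tapprox}}
If time is measured in units of $\theta>0$ and $\sigma=\theta\mu$, the equation becomes
\begin{equation}\label{scaled}
m_t-(\sigma m_x)_x=\theta f(m).
\end{equation}
As we can wait until time $T-\theta$, the theorem follows from the next lemma with $\theta$ small.

\begin{lemma}\label{Lpaint}
Let $G\in L^\infty((0,1);[-1,1])$ and $\varepsilon>0$. There are a diffusivity $\sigma$ and piecewise constant boundary values in $[-1,1]$ such that, for all $m_0$ and $\theta\ge0$, the solution of \eqref{scaled} satisfies
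\[
\|m(1)-G\|_{L^2}\le\varepsilon+\theta\|f\|_\infty .
\]
\end{lemma}

\begin{proof}
By the maximum principle it suffices to treat $\theta=0$. Then the solution maps are $1$-Lipschitz in $L^2$, and any finite composition of them can be compressed into unit time.

Let $0<\xi\le1$. Put $\sigma=\lambda$ on $(0,\xi)$ and $\sigma=1/\lambda$ on $(\xi,1)$, and let $A=-\partial_x\sigma\partial_x$ with Dirichlet conditions. For $\varphi\in C_c^\infty(\xi,1)$ we have $\|e^{-A}\varphi-\varphi\|\le\|A\varphi\|=O(1/\lambda)$. For $\varphi$ supported in $[0,\xi]$, Poincar\'e's inequality gives $|\langle\varphi,v\rangle|\le\lambda^{-1/2}\|\varphi\|\,\|A^{1/2}v\|$ for $v\in H^1_0$. Hence
\[
\|e^{-A}\varphi\|\le\|A^{-1/2}\varphi\|\le\lambda^{-1/2}\|\varphi\|.
\]
With $a_\pm\equiv c$, the time-one map therefore converges pointwise in $L^2$, as $\lambda\to\infty$, to
\[
u\mapsto c\one_{(0,\xi)}+u\one_{(\xi,1)}.
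\]
For $\xi=1$ the convergence is uniform on bounded sets. Starting with $\xi=1$ and composing such maps for decreasing values of $\xi$, we approximate any step function with values in $[-1,1]$, uniformly in $m_0$.
\end{proof}

\subsection{Proof of Proposition \ref{Pnd}}
We work with \eqref{scaled} on $0\le t\le3$, where $\theta=T/3$ is small. All constants are independent of $\theta$ and $m_0$.

\smallskip\noindent\emph{Step 1. A trajectory ending at $m_1$.}
We construct a solution $\bar m$ on $[1,3]$, with diffusivity $\sigma\asymp1$, such that:
\begin{itemize}
\item $\bar m(3)=m_1$ and $|\bar m(t)|\le1-c(3-t)$ for some $c>0$;
\item $\sigma$ is Lipschitz on $[0,1]\times[1,2]$, uniformly in $\theta$;
\item $\|\bar m(1)-G\|_\infty\le C\theta$, where $|G|\le1$ and $G$ does not depend on $\theta$.
\end{itemize}
If $m_1$ is constant, take $\sigma=1$ and the solution of $\bar m'=\theta f(\bar m)$.

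Otherwise, let $x_1<\dots<x_n$ be the zeros of $P$; if there are none, put $n=1$ and $x_1=0$. Interior extrema of $m_1$ are zeros of $P$. Thus $|m_1|=1$ can only occur at an endpoint $e$ with $P(e)\ne0$. Replacing $P$ by a comparable function, we may assume that it is smooth, that it is affine near its zeros, and that $P'(e)m_1(e)>0$ at each such endpoint. In particular $|P''|\le C|P|$.

Write $m_1'=\varrho P$. For any $\delta>0$, mollifying $\varrho$ gives a smooth $g$ with $\|g-m_1\|_\infty\le\delta$ and $g'=\tilde\varrho P$, where $\tilde\varrho$ is smooth and has the same bounds as $\varrho$. Fix $\psi_i\in C_c^\infty(x_i,x_{i+1})$ with integral one, for $i<n$. With $s=3-t\in[0,2]$ and $\kappa>0$, set
\[
\bar m=m_1+\min(s,1)(g-m_1)-\kappa sP'+\sum_{i<n}c_i(s)\psi_i,
\qquad F=\one_{\{s<1\}}(g-m_1)+\theta f(\bar m).
\]
Here the $c_i$ solve the Lipschitz system $c_i'=-\int_{x_i}^{x_{i+1}}F\,dx$, $c_i(0)=0$. Then
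\[
\bar m_t-\theta f(\bar m)=(\kappa P+j)_x,\qquad j=-\int_{x_1}^x\Big(F+\sum_{i<n}c_i'\psi_i\Big).
\]
The function $j$ vanishes at every $x_i$, and $|j_x|+\sum|c_i'|\le C(\delta+\theta)$. So $|j|\le C(\delta+\theta)|P|$.

Fix $\kappa$ small, and then take $\delta$ and $\theta$ small compared with $\kappa$. We obtain $\bar m_x\asymp P\asymp\kappa P+j$, so that $\sigma=(\kappa P+j)/\bar m_x\asymp1$. We also have
\[
|\bar m-m_1+\kappa sP'|\le C(\delta+\theta)s .
\]
This gives $|\bar m|\le1-cs$: near saturated endpoints by the sign of $P'$, and elsewhere because $\kappa$ is small.

For $1\le s\le2$, the functions $\bar m_x/P$ and $j_x$ are uniformly Lipschitz in $(x,s)$. So is $j/P$, because $P$ is affine near its zeros and
\[
\frac{j(x,s)}{x-x_i}=\int_0^1j_x(x_i+\lambda(x-x_i),s)\,d\lambda .
\]
Hence $\sigma$ is uniformly Lipschitz there. Finally, let $G$ be the value of $\bar m$ at $t=1$ when $\theta=0$.

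\smallskip\noindent\emph{Step 2. Approaching this trajectory.}
On $[0,1]$ use Lemma \ref{Lpaint}, and on $[1,\frac32]$ use the controls of $\bar m$. On the second interval, $m-\bar m$ solves a linear equation with bounded potential and zero boundary values. Therefore
\[
\|(m-\bar m)(\tfrac32)\|_\infty\le C\|(m-\bar m)(1)\|_{L^2}\le C(\varepsilon+\theta).
\]

\smallskip\noindent\emph{Step 3. Joining it exactly.}
On $[\frac32,2]$ keep $\sigma$ and write $m-\bar m=Z(\xi,t)$, where $\xi(x,t)=\int_0^x\sigma^{-1/2}$. The equation becomes
\[
Z_t-Z_{\xi\xi}+BZ_\xi=q(\xi,t,Z)Z,\qquad B=\xi_t-(\sigma^{1/2})_x,\quad q=\theta\int_0^1f'(\bar m+\lambda Z)\,d\lambda .
\]
Both $B$ and $q$ are bounded, and $\xi$ stays in a fixed interval $[0,R]$. Extend $B$, $q$ and $Z_0=Z(\frac32)$ by zero to $(-1,R+3)$, and let $\omega=(R+1,R+2)$.

We use the following linear result \cite[Section 3]{DFGZ}. For bounded $B(\xi,t)$ and $q(\xi,t)$, there is a control $h$ with $\|h\|_\infty\le C\|Z_0\|_{L^2}$ such that the Dirichlet solution of
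\[
Z_t-Z_{\xi\xi}+BZ_\xi-qZ=h\one_\omega,\qquad Z(\tfrac32)=Z_0,
\]
vanishes at $t=2$. The constant depends only on the intervals and on bounds for $B$ and $q$.

To each $\hat Z\in L^2$ associate the set of all such controlled states for the potential $q(\xi,t,\hat Z)$. These sets are nonempty, convex and contained in a fixed compact subset of $L^2$, and the correspondence has closed graph. Kakutani's theorem gives a solution of the nonlinear problem with $Z(2)=0$. By the maximum principle, $\|Z\|_\infty\le C(\varepsilon+\theta)$.

Since $|\bar m|\le1-c$ on $[\frac32,2]$, a fixed small $\varepsilon$ ensures $|m|\le1$ for all small $\theta$. The source $h$ lies outside the physical domain. On $[2,3]$ we follow $\bar m$. \qed

\subsection{Proof of Theorem \ref{Tsteady}}\label{Ssteady}
Let $m_1\in\mathcal S$ be nonconstant, with diffusivity $\mu_1$, and put $P=\mu_1m_1'$. Then $m_1'=P/\mu_1$ and $P'=-f(m_1)$. If $P$ and $f(m_1)$ had a common zero, uniqueness for this system would make $m_1$ constant. So the zeros of $P$ are simple and $|m_1|<1$ at each of them. Thus Proposition \ref{Pnd} applies to every element of $\mathcal S\setminus\{\pm1\}$. It gives reachability and the upper bound for $T_M$.

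For the lower bound, choose $\varphi\in C_c^\infty(0,1)$ with $\int(m_1-m_0)\varphi=1$. Suppose that $\mu\le M$, $M\ge1$ and $MT\le1$. Caccioppoli's inequality bounds $\int_0^T\!\int_{\operatorname{supp}\varphi}\mu m_x^2$ by a constant independent of $M$ and $T$. Therefore
\[
1\le\iint\mu|m_x\varphi'|+CT\le C(MT)^{1/2}.
\]

Finally, along any admissible trajectory $1\mp m$ is a nonnegative solution of a linear equation with bounded potential. If it vanishes at a point of $(0,1)\times\{T\}$, Harnack's inequality forces $m\equiv\pm1$. \qed

\subsection{Preliminary results for Theorem \ref{Tmain}}
We will reduce both parts of the theorem to the linear equation
\begin{equation}\label{lin}
u_t=(\mu u_x)_x,\qquad \Lambda^{-1}\le\mu\le\Lambda .
\end{equation}
When necessary, $\mu$ is extended by $1$. The reduction is a Doob transform followed by a change of variables of Zvonkin type \cite{Zv}, applied to the derivative of the solution.

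\begin{lemma}\label{Lgauge}
Let $q(x,t)$ be measurable, with $|q|\le Q$ and $q=0$ for $|x|>3$. For $\tau$ small, depending on $\Lambda$ and $Q$, there are functions $g,y$ on $[-3,3]\times[T-\tau,T]$ with the following properties.
\begin{enumerate}
\item The functions $g,g_x,y,y_x$ satisfy a H\"older bound depending only on $\Lambda$ and $Q$. They depend continuously on $q$ in the uniform norms.
\item $g(x,T)=1$ and $y(x,T)=x$, and $|g-1|,|y-x|,|y_x-1|\le\frac12$.
\item Let $w\in L^2_{\rm loc}$ solve $w_t=(\mu w)_{xx}+q_0w$ in an open subset of the rectangle, with $q_0$ bounded. Then $W=gw/y_x$, as a function of $(y,t)$, solves
\[
W_t=(\tilde\mu W)_{yy}+(q_0-q)W,\qquad\tilde\mu=\mu y_x^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal L=\partial_t+\mu\partial_x^2+q$. For $F\in L^2(\R\times(T-1,T))$, the problem $\mathcal LG=F$, $G(T)=0$ has a unique solution with $G,G_t,G_{xx}\in L^2$. The a priori estimate follows on multiplying by $G_{xx}$ and by $G$, and existence follows by the method of continuity. In particular $G$ is bounded. If $F$ is also bounded, then $p=G_x$ solves $p_t+(\mu p_x)_x=(F-qG)_x$ with $p(T)=0$. Hence $p$ satisfies local H\"older estimates up to $t=T$.

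Taking $F=-q$ and $F=-qx$, we obtain solutions of $\mathcal Lg=\mathcal Lk=0$ with $g(T)=1$ and $k(T)=x$. Put $y=k/g$. The estimates above give (1) and (2) for small $\tau$; continuity in $q$ follows from the $L^2$ estimate and compactness. For smooth $\varphi$, a direct computation gives
\[
\mathcal L\big(g\,\varphi(y,t)\big)=g\,(\varphi_t+\mu y_x^2\varphi_{yy}).
\]
Since $w\in L^2_{\rm loc}$, its equation can be tested with $g\varphi(y,t)$ when $\varphi$ has compact support. This proves (3).
\end{proof}

We use \emph{Sturm's principle} in the following weak form (cf.\ \cite{Ma}). If a solution of \eqref{lin} is continuous on a closed rectangle, it has no more sign changes on the top side than along the path formed by the other three sides. Indeed, by the maximum principle each point of the top where $u\ne0$ is joined to that path by a curve on which $u\neq0$, and curves of opposite signs cannot cross.

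The number of sign changes is lower semicontinuous under pointwise convergence. By approximation, it is therefore nonincreasing in time for bounded continuous solutions on $\R$. For the same reason, a linear combination of $N+1$ functions $\Gamma(\cdot,t;y_l,t_0)$ has at most $N$ sign changes.

The next lemma produces solutions with many sign changes. A \emph{tube} is a set
\[
\{(x,t):\ s\le t\le T,\ |x-X(t)|<h(t)\},
\]
where $X$ and $h>0$ are Lipschitz and $h(|X'|+|h'|)\le1$. Its \emph{base} is its section at time $s$, its \emph{tip} is $X(T)$, and its \emph{length} is $\int_s^Th^{-2}dt$.

\begin{lemma}\label{Ltube}
Consider \eqref{lin} on $\R$, or on a bounded interval with homogeneous Neumann conditions. Take $n$ disjoint tubes in the domain, of length at most $\ell$, with tips $x_1<\dots<x_n$. Let $0\le b_j\le1$ be a Lipschitz function that vanishes outside the $j$-th base and equals $1$ on its middle half. Let $v_j$ be the solution with $v_j(s)=b_j$. Then
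\[
\det\big(v_j(x_i,T)\big)\ge p^n,\qquad p=e^{-C(\Lambda)(1+\ell)}.
\]
Moreover, some $z=\sum c_jv_j$ with $|c_j|\le1$ takes alternately the values $\pm p^2/n$, at time $T$, on a set of at least $n/2$ tips.
\end{lemma}

\begin{proof}
Let $\phi_j$ solve \eqref{lin} in the $j$-th tube, with initial value $b_j$ and zero lateral values. By the H\"older estimate, $\phi_j\ge\frac12$ on the central curve for $t-s\le ch(s)^2$. From there apply Harnack's inequality along this curve, in time steps that are small fixed multiples of $h^2$. The condition $h(|X'|+|h'|)\le1$ keeps the cylinders inside the tube, and at most $C(1+\ell)$ steps are needed. Hence $\phi_j(x_j,T)\ge p$.

Following \cite{KM}, consider $D(\xi,t)=\det(v_j(\xi_i,t))$. It solves $D_t=\sum_i\partial_i(\mu(\xi_i,t)\partial_iD)$ and vanishes when two coordinates coincide. In the chamber $\xi_1<\dots<\xi_n$ its initial value is $\prod b_i(\xi_i)$, so $D\ge0$ there by the weak maximum principle. Comparison in the product of the tubes now gives $D\ge\prod\phi_i(\xi_i,t)$. This proves the first claim.

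The matrix $A=(v_j(x_i,T))$ has nonnegative entries and row sums at most $1$. So all its minors have modulus at most $1$. As in the maximal volume method \cite{GT}, choose a square submatrix $A'$, of any size $k\ge0$, that maximises $p^{-2k}|\det A'|$. The maximum is at least $p^{-n}$, whence $k\ge n/2$. By maximality and Cramer's rule, the entries of $(A')^{-1}$ have modulus at most $p^{-2}$. Apply $(A')^{-1}$ to the alternating vector with entries $\pm p^2/n$, and set the remaining coefficients equal to zero.
\end{proof}

Note that $|z|\le1$, and that $z(s)$ vanishes outside the bases.

\subsection{Proof of Theorem \ref{Tmain}(i)}
Constants are covered by Proposition \ref{Pnd}, so let $m_1$ be nonconstant. Extend it to a periodic function on $\R$ by successive even reflections. The measure $\nu=|dm_1|$ remains doubling. In particular, it is positive on every interval.

Let $\mathcal Z$ be the discrete set of turning points of $m_1$. Let $e(x)=1$ where $m_1$ increases and $e(x)=-1$ where it decreases. For small $r>0$ put
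\[
V_r(x)=\nu([x-r,x+r]),\qquad \rho_r(x)=e(x)\min\{r,\dist(x,\mathcal Z)\}\,V_r(x).
\]
Doubling gives $(1+c)V_r\le V_{3r}\le CV_r$. Hence, for some $\alpha>0$,
\begin{equation}\label{rev}
V_{r/L}\le CL^{-\alpha}V_r\qquad(L\ge1).
\end{equation}

\smallskip\noindent\emph{Step 1. Smoothing at one scale.}
We construct a Lipschitz function $g_r$ and a $C^1$ function $\Psi_r$ such that, uniformly in $r$,
\begin{equation}\label{onescale}
m_1=g_r+\Psi_r',\qquad\Psi_r\asymp\rho_r\asymp r^2g_r',\qquad|\Psi_r'|\le CV_r .
\end{equation}
Cut each interval of monotonicity into at least three cells with lengths in $[r,2r]$. At each node $a$ prescribe $\Psi_r(a)=\delta\rho_r(a)$, where $\delta>0$ is a small constant, and
\[
g_r(a)=\begin{cases}
m_1(a)&\text{if }a\notin\mathcal Z,\\
m_1(a)-V_r(a)&\text{if $a$ is a local minimum},\\
m_1(a)+V_r(a)&\text{if $a$ is a local maximum}.
\end{cases}
\]
Consider a cell $[a,b]$ on which $m_1$ increases; the other case is symmetric. Put $V=\nu([a,b])$ and $\Delta=g_r(b)-g_r(a)$. Then $V\asymp\Delta\asymp V_r$ on the cell. By doubling, the mean of $m_1$ on the cell lies in $[g_r(a)+cV,\,g_r(b)-cV]$.

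Let $g^0$ equal $g_r(a)$ on $[a,\xi)$ and $g_r(b)$ on $[\xi,b]$, where $\xi$ is determined by
\[
\int_a^b(m_1-g^0)=\Psi_r(b)-\Psi_r(a).
\]
The right side is $O(\delta rV)$. So for small $\delta$ the point $\xi$ exists and lies at distance at least $cr$ from $a$ and $b$.

The function $\Psi^0=\Psi_r(a)+\int_a^x(m_1-g^0)$ increases on $[a,\xi]$, decreases on $[\xi,b]$, and has slope $O(V)$. If $a\notin\mathcal Z$, its value at $a$ is $\delta rV_r(a)$. If $a\in\mathcal Z$, it vanishes at $a$ and its slope on $[a,\xi]$ is at least $V_r(a)$. The same holds symmetrically at $b$. Hence $\Psi^0\asymp\rho_r$ on the cell.

Now spread the jump of $g^0$. For small $\kappa>0$ define
\[
g_r'=\Delta\Big[\frac{1-\kappa}{2\kappa r}\,\one_{\{|x-\xi'|<\kappa r\}}+\kappa\,\frac{\rho_r}{\int_a^b\rho_r}\Big].
\]
Here $\xi'=\xi+O(\kappa r)$ is chosen so that the probability density in brackets has barycentre $\xi$. Then $g_r$ takes the prescribed end values and $\int_a^bg_r=\int_a^bg^0$. Moreover $|g_r-g^0|\le\Delta$ everywhere, and $|g_r-g^0|\le\kappa\Delta$ outside an $O(\kappa r)$-neighbourhood of $\xi$. Thus $\Psi_r=\Psi_r(a)+\int_a^x(m_1-g_r)$ takes the prescribed end values, and
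\[
|\Psi_r-\Psi^0|\le C\kappa V\dist(x,\{a,b\})\le C\kappa\rho_r .
\]
Fix $\kappa$ small enough that $\Psi_r\asymp\rho_r$. Since $\int_a^b\rho_r\asymp r^2V$ and the indicator is supported at distance at least $cr$ from $\mathcal Z$, we also have $r^2g_r'\asymp\rho_r$. The pieces match at the nodes, and \eqref{onescale} follows.

\smallskip\noindent\emph{Step 2. A solution of the linear equation.}
By \eqref{rev} and \eqref{onescale}, we can fix $L$ so large that $\Psi_r-\Psi_{r/L}\asymp\rho_r$. For this $L$ we also have $\rho_{r/L}\asymp\rho_r$. Let $r_k=r_0L^{-k}$, with $r_0$ small, and $t_k=T-r_k^2$. Define $u(t_k)=g_{r_k}$ and interpolate affinely in time. On $(t_k,t_{k+1})$,
\[
u_t=J_x,\qquad J=\frac{\Psi_{r_k}-\Psi_{r_{k+1}}}{t_{k+1}-t_k}\asymp\frac{\rho_{r_k}}{r_k^2}\asymp u_x,
\]
uniformly in $k$. So $u$ solves \eqref{lin} with the diffusivity $\mu=J/u_x$.

By \eqref{rev} and \eqref{onescale}, $u(t)\to m_1$ uniformly as $t\to T$. The integral of $u_x^2$ over a period and over $(t_0,T)$ is at most $C\sum_kr_k^{2\alpha}<\infty$. For each fixed $t<T$,
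\begin{equation}\label{nd}
u_x(\cdot,t)\asymp e\dist(\cdot,\mathcal Z),
\end{equation}
with constants depending on $t$.

\smallskip\noindent\emph{Step 3. The reaction term.}
Let $R=[-3,3]\times[T-\tau,T]$ with $\tau$ small, and fix $\varphi\in C_c^\infty(0,1)$ with integral one. Given $\hat n\in C(R)$, apply Lemma \ref{Lgauge} with $q=-f'(\hat n)\one_R$. Define
\[
n=c(t)+gu-\int_0^xg_xu,\qquad\text{so that } n_x=gu_x,
\]
where $c(t)$ is determined by
\begin{equation}\label{norm}
\int n\,\varphi(y)y_x\,dx=\int m_1\varphi\,dx+\int_t^T\!\!\int\big[\mu y_x^2gu_x\varphi'(y)-f(\hat n)\varphi(y)y_x\big]\,dx\,ds .
\end{equation}
The map $\hat n\mapsto n$ is continuous on $C(R)$. Its range is bounded and equicontinuous, by Lemma \ref{Lgauge}(1) and because $u$ is continuous with $u_x\in L^2(R)$. Schauder's theorem gives a fixed point $n$.

Define $m(y(x,t),t)=n(x,t)$. Then $m$ is continuous, $m(T)=m_1$, and $m_y=gu_x/y_x\in L^2$. By Lemma \ref{Lgauge}(3), with $w=u_x$ and $q_0=0$,
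\[
\partial_y\big(m_t-(\tilde\mu m_y)_y-f(m)\big)=0\qquad\text{for }|y|<2.
\]
The distribution in parentheses thus depends only on $t$, and \eqref{norm} says that it is zero.

Choose $t_*\in(0,T)$ so close to $T$ that $|m|<1$ on $[0,1]\times[t_*,T]$. By \eqref{nd} and Lemma \ref{Lgauge}(2), $m(t_*)$ is nondegenerate on $[0,1]$. We reach it at time $t_*$ by Proposition \ref{Pnd}, and follow $m$ afterwards. \qed

\subsection{Proof of Theorem \ref{Tmain}(ii)}
In the next three lemmas, $u$ is a local weak solution of \eqref{lin} in $\Omega\times(T_1,T]$, where $\Omega$ is an open interval.

\begin{lemma}\label{Luc}
If $u(T)$ vanishes on a set of positive measure, then $u(T)\equiv0$.
\end{lemma}

\begin{proof}
Suppose not. After shrinking the rectangle and normalising, we may assume that $u$ is continuous on its closure, that $|u|\le1$, and that the zero set $E$ of $u(T)$ and its complement both have positive measure.

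Fix a density point of each of the two sets. For every small $r$, sliding an interval of length $r$ from one point to the other gives an interval $I$ with $|E\cap I|=r/2$. Its distance to $\partial\Omega$ is bounded below independently of $r$. Take its centre as the origin. Choose $\beta>0$ so that $E'=\{x\in I:|u(x,T)|\ge4\beta\}$ has measure at least $r/4$. For a large integer $N$ put
\[
\tau=r^2/N,\qquad t_1=T-r/N,\qquad t_0=T-2r/N,\qquad R=[-r,r]\times[T-\tau,T].
\]

\smallskip\noindent\emph{Step 1. Decay outside $N$ directions.}
We claim that there are $e_1,\dots,e_N\in L^2(\R)$ such that every $L^2$ solution $v$ on $\R\times[t_1,T]$ with $v(t_1)\perp e_1,\dots,e_N$ satisfies
\begin{equation}\label{width}
\sup_R|v|\le C\tau^{-1/4}e^N(3r)^{N/(4\Lambda)}\|v(t_1)\|_{L^2}.
\end{equation}
Let $\sigma=T+\tau-t$, $\phi=x^2/(8\Lambda\sigma)$ and $\zeta=e^{-\phi}v$. Then
\[
\langle\zeta_t,\zeta\rangle=-\int\big[\mu\zeta_x^2+(\phi_t-\mu\phi_x^2)\zeta^2\big]\le-\frac1\Lambda\int\Big[\zeta_x^2+\frac{x^2}{16\sigma^2}\zeta^2\Big].
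\]
The first $N$ eigenvalues of $-\partial_x^2+x^2/(16\sigma^2)$ have sum $N^2/(4\sigma)$. Liouville's formula for volumes (see \cite[Chapter V]{Te}) therefore gives, for any $N$ such functions,
\[
\frac d{dt}\|\zeta_1\wedge\dots\wedge\zeta_N\|^2\le-\frac{2N^2}{4\Lambda\sigma}\|\zeta_1\wedge\dots\wedge\zeta_N\|^2 .
\]
Since $\sigma(T-2\tau)/\sigma(t_1)\le3r$ and $\phi\ge0$, the operator $v(t_1)\mapsto\zeta(T-2\tau)$ multiplies $N$-dimensional volumes by at most $(3r)^{N^2/(4\Lambda)}$. By the spectral theorem, its norm is at most $(3r)^{N/(4\Lambda)}$ on a closed subspace of codimension at most $N$. The norm of $\zeta$ is nonincreasing afterwards, and $\phi\le N$ for $|x|\le2r$. Local boundedness on cylinders of radius $\sqrt\tau$ now yields \eqref{width}.

\smallskip\noindent\emph{Step 2. Approximation with few sign changes.}
Let $\tilde u=\int_\Omega\Gamma(\cdot,\cdot;y,t_0)u(y,t_0)\,dy$. In $\Omega$, the function $u-\tilde u$ is bounded by $2$ and vanishes at time $t_0$. Compare it with a multiple of the solution with initial value $\one_{\R\setminus\Omega}$. The Gaussian bounds give $|u-\tilde u|\le Ce^{-cN/r}$ on $R$, with $c$ independent of $r$.

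By Carath\'eodory's theorem in $\R^N$, there is
\[
v=\sum_{l=0}^Nc_l\,\Gamma(\cdot,\cdot;y_l,t_0),\qquad\sum|c_l|\le|\Omega|,
\]
with $(v-\tilde u)(t_1)\perp e_1,\dots,e_N$. It has at most $N$ sign changes at each time, and $\|(v-\tilde u)(t_1)\|_{L^2}\le C(N/r)^{1/4}$. By \eqref{width},
\begin{equation}\label{epsN}
\sup_R|u-v|\le\varepsilon_N:=C_rN^{1/2}\big[e^N(3r)^{N/(4\Lambda)}+e^{-cN/r}\big].
\end{equation}

\smallskip\noindent\emph{Step 3. Too many sign changes.}
Let $n=2N+4$. Each of $E\cap I$ and $E'$ contains $n$ points at mutual distances at least $r/(8n)$. List them in increasing order as $x_i$ and $x_i'$, respectively. Join $(x_i',T-\tau)$ to $(x_i,T)$ by a straight tube with $h=r/(16n)$. These tubes are disjoint and have length at most $CN$. Lemma \ref{Ltube} gives a solution $z$ on $\R$ that alternates at $N+2$ or more of the $x_i$, with amplitude at least $e^{-C_0N}$. Here $C_0$ depends only on $\Lambda$.

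Fix $r$ so small that $\varepsilon_Ne^{C_0N}\to0$ as $N\to\infty$. For large $N$, the continuity of $u$ and \eqref{epsN} give $|v(T-\tau)|\ge2\beta$ on the bases. So $v+\beta z$ has the same signs as $v$ at time $T-\tau$, and hence at most $N$ sign changes at time $T$. But $|v(x_i,T)|\le\varepsilon_N<\beta e^{-C_0N}$, so it has at least $N+1$. This is a contradiction.
\end{proof}

\begin{lemma}\label{Lturn}
If $u(T)$ is not constant, it is piecewise strictly monotone on every compact interval $K\subset\Omega$.
\end{lemma}

\begin{proof}
Choose $s<T$ and $x_\pm\in\Omega$, with $K\subset(x_-,x_+)$, such that $u_x(s)\in L^2(x_-,x_+)$ and $x_\pm$ are Lebesgue points of $x\mapsto(\mu u_x)(x,\cdot)\in L^2(s,T)$. Almost every choice will do. Let $\Sigma$ be the path that goes down the left side of $[x_-,x_+]\times[s,T]$, along the bottom, and up the right side.

For $h\in L^2(\Sigma)$, let $u^h$ solve \eqref{lin} with $u^h_x=h$ on the bottom and $\mu u^h_x=h$ on the sides. It is defined up to a constant, and $u$ is of this form. For each interval $J=[a,b]\subset(x_-,x_+)$, $a<b$, the energy and H\"older estimates give $k_J\in L^2(\Sigma)$ with
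\[
u^h(b,T)-u^h(a,T)=\langle k_J,h\rangle .
\]
Write $J<J'$ if $\max J\le\min J'$. Lemma \ref{Ltube} with vertical tubes shows that point evaluations at time $T$ are linearly independent. Hence so are $k_{J_1},\dots,k_{J_n}$ whenever $J_1<\dots<J_n$.

\smallskip\noindent\emph{Step 1. Total positivity.}
We claim that
\begin{equation}\label{TP}
\det\langle k_{J_i},k_{J'_j}\rangle\ge0\qquad\text{if }J_1<\dots<J_n\text{ and }J_1'<\dots<J_n' .
\end{equation}
By the Cauchy--Binet formula, it suffices to show that $\det(k_{J_i}(\theta_j))\ge0$ for almost all $\theta_1<\dots<\theta_n$ on $\Sigma$. This follows if $\det\langle k_{J_i},h_j\rangle\ge0$ for smooth $h_j\ge0$ whose supports are disjoint, ordered and away from the corners. To prove the last inequality we may, by approximation, take $\mu$ smooth.

Let $w_j=\partial_xu^{h_j}$ and $D(\xi,t)=\det(w_j(\xi_i,t))$. Then $D_t=\sum_i\partial_i^2(\mu(\xi_i,t)D)$ in the simplex $x_-<\xi_1<\dots<\xi_n<x_+$. We prove $D\ge0$ by induction on $n$, by checking the parabolic boundary.
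\begin{itemize}
\item At $t=s$, only the identity permutation can contribute, so $D\ge0$.
\item On the faces $\xi_i=\xi_{i+1}$, we have $D=0$.
\item Let $\xi_1=x_-$. If $h_j(x_-,t)\neq0$ for some $j\ge2$, then $h_1$ is supported on the left side at times later than $t$. In that case $w_1(t)\equiv0$ and $D=0$. Otherwise $D$ is the product of $w_1(x_-,t)\ge0$ and a determinant of the same kind of order $n-1$. The face $\xi_n=x_+$ is symmetric.
\end{itemize}
The maximum principle gives $D\ge0$. Integrating $D(\cdot,T)$ over $J_1\times\dots\times J_n$ proves the claim.

\smallskip\noindent\emph{Step 2. Nearer intervals approximate better.}
We claim that, if $L_1<\dots<L_{2n}<J$, then
\begin{equation}\label{mono}
\dist\big(k_J,\spn\{k_{L_{n+1}},\dots,k_{L_{2n}}\}\big)\le\dist\big(k_J,\spn\{k_{L_1},\dots,k_{L_n}\}\big).
\end{equation}
It suffices to compare the consecutive windows $L_i,\dots,L_{i+n-1}$ and $L_{i+1},\dots,L_{i+n}$. Let $a,b,c$ be the components of $k_{L_i},k_{L_{i+n}},k_J$ orthogonal to the $n-1$ vectors common to both windows. By linear independence, $a,b\ne0$ and the common vectors have positive Gram determinant.

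Apply \eqref{TP} to the families $(L_i,\dots,L_{i+n-1})$ and $(L_{i+1},\dots,L_{i+n-1},J)$. Then apply it to $(L_i,\dots,L_{i+n})$ and $(L_{i+1},\dots,L_{i+n},J)$. We obtain
\[
0\le(-1)^{n-1}\langle a,c\rangle\|b\|^2\le(-1)^{n-1}\langle a,b\rangle\langle b,c\rangle .
\]
By the Cauchy--Schwarz inequality, $|\langle a,c\rangle|/\|a\|\le|\langle b,c\rangle|/\|b\|$. So $k_J$ is at least as close to the span of the second window as to that of the first.

\smallskip\noindent\emph{Step 3. Conclusion.}
Call an interval \emph{level} if $u(T)$ takes the same value at its two ends. Suppose that $K$ contains arbitrarily many disjoint level intervals. Take intervals $I<K<J$ in $(x_-,x_+)$.

If $h\perp k_L$ for all dyadic subintervals $L$ of $I$, then $u^h(T)$ is constant on $I$. By Lemma \ref{Luc} it is constant everywhere, so $h\perp k_J$. Hence the distance from $k_J$ to the span of the $k_L$ of the $l$-th dyadic generation tends to zero as $l\to\infty$. By \eqref{mono}, $k_J$ lies in the closed span of the vectors of level intervals. Thus $J$ is level.

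Since $J$ is arbitrary, $u(T)$ is constant on an interval to the right of $K$. By Lemma \ref{Luc} it is constant, contrary to the hypothesis. So the number of disjoint level intervals in $K$ is bounded. It follows that $u(T)$ is locally injective at all but finitely many interior points of $K$. Between these points it is strictly monotone.
\end{proof}

\begin{lemma}\label{Ldbl}
The function $u(T)$ satisfies \eqref{dbl} on every compact interval $K\subset\Omega$.
\end{lemma}

\begin{proof}
We may assume that $u(T)$ is nonconstant. By Lemma \ref{Luc}, its oscillation on every interval is positive. By compactness, it then suffices to prove \eqref{dbl} for short intervals near a given point $x_0\in\Omega$.

\smallskip\noindent\emph{Step 1. A uniform bound on sign changes.}
Put $c_0=u(x_0,T)$. Choose $x_-<x_0<x_+$, $s<T$ and $\delta>0$ such that $|u(x_\pm,t)-c_0|\ge3\delta$ for $s\le t\le T$ and $u(s)$ is nonconstant. Apply Lemma \ref{Lturn} at time $s$, and then Sturm's principle. We obtain $N$ such that $u(t)-c$ has at most $N$ sign changes in $[x_-,x_+]$ whenever $|c-c_0|\le\delta$ and $s\le t\le T$.

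Fix $\rho_0$ so small that $[x_0-3\rho_0,x_0+3\rho_0]\times[T-4\rho_0^2,T]$ lies in this rectangle and $|u-c_0|\le\delta$ there. For $|\xi-x_0|\le\rho_0$ put $v=u-u(\xi,T)$ and
\[
E(\rho)=\sup_{[\xi-\rho,\xi+\rho]\times[T-\rho^2,T]}|v|,\qquad E_T(r)=\sup_{|x-\xi|\le r}|v(x,T)| .
\]
All constants below are independent of $\xi$.

\smallskip\noindent\emph{Step 2. A lower bound.}
We claim that there is $\gamma=\gamma(N,\Lambda)$, and for each $B\ge1$ a constant $c_B>0$, such that
\begin{equation}\label{lower}
E(2\rho)\le BE(\rho),\quad r\le\rho\le\rho_0\quad\Longrightarrow\quad E_T(r)\ge c_B(r/\rho)^\gamma E(\rho).
\end{equation}
It is essential that $\gamma$ does not depend on $B$.

Take a point where the supremum $E(\rho)$ is attained, and move it back in time by $\eta^2\rho^2$ to a point $(x_*,t_*)$. If $\eta=\eta(B,\Lambda)$ is small, the H\"older estimate gives
\[
|v(x,t_*)|\ge\tfrac12E(\rho)\qquad\text{for }|x-x_*|\le\eta\rho .
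\]
Also $\eta^2\rho^2\le T-t_*\le2\rho^2$. Since $E_T$ is nondecreasing, we may assume $r\le\eta^2\rho$.

Let $X$ be affine with $X(t_*)=x_*$ and $X(T)=\xi$, and put
\[
H(t)=\min\big\{\eta^2\rho,\ (r^2+T-t)^{1/2}\big\}.
\]
Then $H|X'|\le1$ and $H|H'|\le\frac12$. Let $n=2N+4$. On $[t_*,T]$ consider the tubes with centres $X+iH/(2n)$, $1\le i\le n$, and half-width $H/(4n)$. They are disjoint. Their bases lie within $\eta\rho$ of $x_*$, their tips lie within $r$ of $\xi$, and their length is at most
\[
16n^2\big[2\eta^{-4}+\log(1+2\rho^2/r^2)\big].
\]
Let $z$ be the solution on $\R$ given by Lemma \ref{Ltube}. The function $v+\frac14E(\rho)z$ has the same signs as $v$ at time $t_*$. The same is true on the lines $x=x_\pm$, where $|v|\ge2\delta\ge E(\rho)$. So it has at most $N$ sign changes in $[x_-,x_+]$ at time $T$. As $z$ alternates at $N+2$ or more tips, we must have $E_T(r)\ge\frac14E(\rho)p^2/n$. The bound on the length turns this into \eqref{lower}.

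\smallskip\noindent\emph{Step 3. Iteration.}
Fix $B\ge2^{\gamma+1}$ such that $E(2\rho_0)\le BE(\rho_0)$ for all $\xi$. Call $\rho_j=2^{-j}\rho_0$ \emph{good} if $E(2\rho_j)\le BE(\rho_j)$. If $\rho_j$ is good and $\rho_{j+1},\dots,\rho_{j+l}$ are not, then
\[
c_B2^{-l\gamma}E(\rho_j)\le E(\rho_{j+l})\le B^{-l}E(\rho_j),
\]
so $2^l\le1/c_B$. Hence every $r\le\rho_0/3$ admits a good scale $\rho\in[3r,Cr]$. By \eqref{lower},
\[
E_T(3r)\le E(\rho)\le CE_T(r).
\]
If $I=[\xi-r,\xi+r]$ and $I'$ is an adjacent interval of the same length, then
\[
\osc_{I'}u(T)\le2E_T(3r)\le2CE_T(r)\le2C\osc_Iu(T). \qedhere
\]
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{Tmain}]
Let $m$ be an admissible trajectory, and take an open interval $\Omega$ with $K\subset\Omega\Subset(0,1)$. The derivative $w=m_x$ solves $w_t=(\mu w)_{xx}+f'(m)w$. Apply Lemma \ref{Lgauge} with $q=q_0=f'(m)$, extended by zero. For small $\tau$ we obtain $W\in L^2(\Omega\times(T-\tau,T))$ with $W_t=(\tilde\mu W)_{yy}$.

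A primitive $u$ of $W$ in $y$, after adding a suitable function of $t$, is a weak solution of $u_t=(\tilde\mu u_y)_y$. For $\varphi\in C_c^\infty(\Omega)$ and almost every $t$,
\[
\int u(y,t)\varphi'(y)\,dy=\int m(x,t)\,\big(g\,\varphi(y)\big)_x\,dx .
\]
Letting $t\to T$ shows that $u(T)-m(T)$ is constant on $\Omega$. Lemmas \ref{Lturn} and \ref{Ldbl} give $m(T)\in\mathcal D(K)$. The assertion about the values $\pm1$ was proved in Section \ref{Ssteady}. This proves (ii).

Finally, any $g\in\mathcal D(K)$ with values in $(-1,1)$ extends by even reflections to an element of $\mathcal D([0,1])$ with the same range. The last assertion of the theorem thus follows from (i) and (ii).
\end{proof}

\section{Open problems and perspectives}\label{Open}

\noindent\textbf{1. The endpoints.}
Theorem \ref{Tmain}(ii) allows turning points to accumulate at $0$ and $1$, and the constant in \eqref{dbl} to deteriorate there. We have not determined which rates are possible. A description of the reachable set on the whole of $[0,1]$ would require this.

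\smallskip\noindent\textbf{2. Prescribed contrast.}
Our diffusivities have a ratio $\sup\mu/\inf\mu$ that depends on the target. It would be interesting to estimate the least possible ratio in terms of the number of turning points and the constant in \eqref{dbl}.

\smallskip\noindent\textbf{3. Minimal time.}
Theorem \ref{Tsteady} gives the order of $T_M$ for steady targets and large $M$. We have not identified the sharp constant, nor decided which targets remain reachable when $M$ is small.

\end{document}
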